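\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{\LARGE \bf
An invariant-box proof of the H-matrix solution \\ to the Brockett decentralized stabilization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Z.~Sun showed that a minimum-phase linear system for which $CB$ is a Hurwitz H-matrix is exponentially stabilized by every time-varying diagonal output feedback gain whose entries eventually stay above a threshold. This paper gives a short and self-contained proof of that theorem. In the variable $z=(CB)^{-1}y$, each gain acts on one coordinate only, and a large gain prevents that coordinate from leaving a fixed box. The proof needs only variation of constants and the sign of a derivative on the faces of the box. It uses no matrix measure, Dini derivative or stability theory of integro-differential systems. It covers locally integrable gains and, with a suitable threshold, gives any decay rate smaller than the distance from the system zeros to the imaginary axis.
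\end{abstract}

\section{Introduction}
Brockett \cite{brockett} raised the following question.
\begin{itemize}
\item For which constant matrices $A$, $B_i$, $C_i$ can one choose time-dependent gains $K_i(t)$ that make
\begin{align}
\dot x(t)=\Big(A+\sum_{i}B_iK_i(t)C_i\Big)x(t)
\end{align}
asymptotically stable?
\end{itemize}
For scalar channels, Sun \cite[Theorem~3]{sun} gave a sufficient condition: the system is minimum phase and $CB$ is a Hurwitz H-matrix. All sufficiently large gains are then stabilizing, however they vary in time. The purpose of this paper is to prove Sun's theorem in an elementary way.

\subsection{Background and relevant literature}
Constant output feedback is surveyed in \cite{syrmos}, and the theory of its decentralized form goes back to \cite{wang}. For time-varying gains without structural constraints, see the periodic design of \cite{allwright} and the survey \cite{shumafov}.

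The theorem considered here belongs to high-gain control. When all channels share one scalar gain, it is classical that a minimum-phase system with $CB$ Hurwitz is stabilized by making that gain large \cite{byrnes,funnel}. Independent gains require more of $CB$. Sun, Rantzer, Li and Robertsson \cite{srlr} treated them under an H-matrix condition when the whole state is measured, using matrix measures. Sun \cite{sun} then allowed stable zero dynamics by comparing the output with the solution of a scalar integro-differential equation. His is the only earlier proof of the full theorem known to us.

\subsection{The proof proposed in this paper}
Write $G=CB$. The feedback enters the equation for the output $y$ through the matrix $GK(t)$, so every gain affects every output. In the equation for $z=G^{-1}y$, it enters through $K(t)G$, so the $i$-th gain affects only $z_i$. The H-matrix condition supplies a box on whose faces the field $Gz$ points inward, and multiplication by a positive diagonal matrix preserves this property. While $z$ stays in the box, the minimum-phase condition bounds the state. While the state is bounded, large gains keep $z$ in the box. Hence the state is bounded for all time, and the same conclusion for $A+\lambda I$ gives exponential decay.

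Section~\ref{sec:formulation} fixes the setting and Section~\ref{sec:preliminary} constructs the box. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:discussion} compares the proof with earlier arguments and credits its ingredients, and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:formulation}
Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{m\times n}$. We apply to the plant
\begin{align}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=Cx,
\end{align}
the decentralized feedback $u=K(t)y$, where $K(t)=\mathrm{diag}(k_1(t),\dots,k_m(t))$. This gives
\begin{align}\label{eq:closed}
\dot x=\big(A+BK(t)C\big)x,\qquad t\ge0.
\end{align}
The gains are assumed locally integrable, so that \eqref{eq:closed} has a unique locally absolutely continuous solution from each initial state. Differential equations and inequalities are understood almost everywhere. Continuous and piecewise continuous gains are special cases.

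A number $s\in\mathbb C$ is a \emph{zero} of \eqref{eq:plant} if
\begin{align}\label{eq:zeros}
\det\begin{bmatrix}sI-A&-B\\ C&0\end{bmatrix}=0 .
\end{align}
The plant is \emph{minimum phase} if every zero has negative real part. The determinant is then a nonzero polynomial, so there are finitely many zeros, and all of them satisfy $\mathrm{Re}\,s<-\lambda$ for some $\lambda>0$.

\begin{problem}
For a minimum-phase plant with $CB$ a Hurwitz H-matrix, find a threshold such that \eqref{eq:closed} is exponentially convergent whenever all gains eventually stay above it.
\end{problem}

\section{Preliminaries and supporting results}\label{sec:preliminary}
\subsection{Notations}
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $e_j$ for the $j$-th coordinate vector, and $\mathbf 1$ for the vector of ones. Inequalities between vectors are entrywise. A vector $w\in\mathbb R^m$ with positive entries defines a box and its faces,
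\begin{align*}
\mathcal B&=\{z\in\mathbb R^m:\ |z_j|\le w_j \text{ for all } j\},\\
\mathcal F_i&=\{z\in\mathcal B:\ z_i=w_i\}.
\end{align*}
The boundary of $\mathcal B$ is the union of the sets $\pm\mathcal F_i$.

\subsection{Special matrices}
Let $G=(g_{ij})$ be a real $m\times m$ matrix.
\begin{itemize}
\item $G$ is \textbf{Hurwitz} if its spectrum lies in the open left half plane.
\item The \textbf{comparison matrix} $M$ of $G$ has diagonal entries $|g_{ii}|$ and off-diagonal entries $-|g_{ij}|$.
\item $G$ is an \textbf{H-matrix} if $-M$ is Hurwitz.
\end{itemize}
These definitions agree with those of \cite{sun}.

\subsection{An invariant box}
\begin{lemma}\label{lem:box}
If $G$ is a Hurwitz H-matrix, there is a vector $w$ with positive entries such that, for every $i$,
\begin{align}\label{eq:inward}
(Gz)_i\le-1\qquad\text{for all } z\in\mathcal F_i .
\end{align}
\end{lemma}

\begin{proof}
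Since $-M$ is Hurwitz, $w=\int_0^\infty e^{-Ms}\mathbf 1\,ds$ converges and satisfies $Mw=\mathbf 1$. For large $\gamma$ the matrix $\gamma I-M$ has nonnegative entries, so $e^{-Ms}\mathbf 1\ge e^{-\gamma s}\mathbf 1$ and $w$ is positive. For $z\in\mathcal F_i$, the $i$-th row of $Mw=\mathbf 1$ gives
\begin{align}\label{eq:dominance}
|(Gz)_i-g_{ii}w_i|\le\sum_{j\ne i}|g_{ij}|w_j=|g_{ii}|w_i-1 .
\end{align}
Thus $(Gz)_i\neq0$ on $\pm\mathcal F_i$, and \eqref{eq:inward} follows once we show that no diagonal entry of $G$ is positive.

Fix $j$ and let $\zeta(t)=\alpha e^{Gt}e_j$ for $t\ge0$. Since $\zeta(t)\to0$, we can choose $\alpha>0$ so that $\zeta$ stays in $\mathcal B$ and touches a face $\pm\mathcal F_i$ at some time $\tau$. If $\tau>0$, then $\zeta_i$ has an interior extremum and $(G\zeta(\tau))_i=\dot\zeta_i(\tau)=0$, which is impossible. Hence $\tau=0$ and $i=j$. So $\zeta_j$ is largest at $t=0$, and $\alpha g_{jj}=\dot\zeta_j(0)\le0$.
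\end{proof}

\section{Main result}\label{sec:main}
The following statement is \cite[Theorem~3]{sun}, with the decay rate made explicit.

\begin{theorem}\label{thm:main}
Let \eqref{eq:plant} be minimum phase and let $CB$ be a Hurwitz H-matrix. Fix any $\lambda>0$ such that every zero satisfies $\mathrm{Re}\,s<-\lambda$. There are constants $\bar k,c>0$, depending only on $A,B,C,\lambda$, with the following property. If $\bar t\ge0$ and the locally integrable gains satisfy $k_i(t)\ge\bar k$ for all $i$ and all $t\ge\bar t$, then every solution of \eqref{eq:closed} satisfies
\begin{align}\label{eq:decay}
\|x(t)\|\le c\,e^{-\lambda(t-\bar t)}\|x(\bar t)\|,\qquad t\ge\bar t .
\end{align}
\end{theorem}

\begin{proof}
The function $e^{\lambda t}x(\bar t+t)$ solves \eqref{eq:closed} with $A+\lambda I$ in place of $A$ and with gain $K(\bar t+t)$. This change shifts the zeros by $\lambda$, so the plant remains minimum phase, and $CB$ is unchanged. After renaming, it therefore suffices to take $\bar t=0$ and to prove $\|x(t)\|\le c\|x(0)\|$.

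Let $G=CB$, take $w$ from Lemma~\ref{lem:box}, and put
\begin{align*}
F=G^{-1}C,\qquad P=I-BF,\qquad z=Fx .
\end{align*}
Then $FB=I$, $PB=0$, $CP=0$, $Cx=Gz$ and $x=Px+Bz$. Multiplying \eqref{eq:closed} by $P$ and by $F$ gives
\begin{align}
\tfrac{d}{dt}(Px)&=PA(Px)+PABz,\label{eq:Px}\\
\dot z&=FAx+K(t)Gz.\label{eq:z}
\end{align}

\emph{Step 1: the state is bounded while $z$ is in the box.}
Both $P$ and $PA$ map into $\ker C$. If $PAv=sv$ for a complex vector $v\ne0$ with $Cv=0$, then $(sI-A)v=-BFAv$, so $s$ satisfies \eqref{eq:zeros}. Hence the restriction of $PA$ to $\ker C$ is Hurwitz, and $e^{PAt}P$ decays exponentially. (If $\ker C=\{0\}$, then $P=0$.) The constant
\begin{align*}
b=\sup_{t\ge0}\|e^{PAt}P\|+\|w\|\Big(\|B\|+\!\int_0^\infty\!\|e^{PAs}PAB\|\,ds\Big)
\end{align*}
is therefore finite. Variation of constants in \eqref{eq:Px}, together with $x=Px+Bz$, shows that
\begin{align}\label{eq:bounded}
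\begin{gathered}
\text{if }\|x(0)\|\le1\text{ and }z\in\mathcal B\text{ on }[0,\tau],\\
\text{then }\|x\|\le b\text{ on }[0,\tau].
\end{gathered}
\end{align}

\emph{Step 2: $z$ never leaves the box.}
Put $a=b\|FA\|$ and take any $\bar k>a$. Choose $r\in(0,1]$ so small that $F$ maps the closed ball of radius $r$ into the interior of $\mathcal B$, and let $\|x(0)\|\le r$.

Suppose that $z$ first reaches the boundary of $\mathcal B$ at a time $\tau>0$. Replacing $x$ by $-x$ if necessary, we have $z(\tau)\in\mathcal F_i$ for some $i$. By \eqref{eq:inward} and continuity, $(Gz)_i<-a/\bar k$ on an interval $[\tau-\delta,\tau]$ with $0<\delta\le\tau$. On this interval, \eqref{eq:z} and \eqref{eq:bounded} give
\begin{align}\label{eq:key}
\dot z_i=(FAx)_i+k_i(t)(Gz)_i\le a+\bar k\,(Gz)_i<0 .
\end{align}
Hence $z_i(\tau-\delta)>z_i(\tau)=w_i$, contrary to the choice of $\tau$.

So $z$ stays in $\mathcal B$, and \eqref{eq:bounded} gives $\|x(t)\|\le b$ for all $t\ge0$. By linearity, every solution satisfies $\|x(t)\|\le(b/r)\|x(0)\|$.
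\end{proof}

\begin{remark}
We add three comments on Theorem~\ref{thm:main}.
\begin{itemize}
\item Taking $\bar k_i=\bar k$ gives the thresholds asserted in \cite{sun}. The gains on $[0,\bar t\,]$ affect only $x(\bar t)$. No upper bound, monotonicity or limit on the rate of variation is imposed on them.
\item Inequality \eqref{eq:key} involves only the $i$-th row of $FA$. Individual thresholds $\bar k_i>b\sum_j|(FA)_{ij}|$ are therefore enough, where $A+\lambda I$ replaces $A$ here and in $b$. We do not claim that they are smaller than those of \cite{sun}.
\item The theorem fails if some zero has $\mathrm{Re}\,s>-\lambda$. To see this, replace the zero block in \eqref{eq:zeros} by $-I/k$. The determinant becomes $(-k)^{-m}\det(sI-A-kBC)$. Letting $k\to\infty$ gives the classical fact that each zero is a limit of eigenvalues of $A+kBC$.
\end{itemize}
\end{remark}

\section{Discussions and comparisons with other solutions}\label{sec:discussion}
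\subsection{The earlier proofs}
The proof in \cite{sun} passes to a normal form and rescales it to make $CB$ column dominant, using a characterization of H-matrices from \cite{srlr}. It then bounds the Dini derivative of the $1$-norm of the scaled output by a matrix measure and a convolution. The conclusion rests on three further results: a comparison lemma for integro-differential inequalities, a stability criterion for Volterra equations \cite{ngoc}, and a perturbation lemma whose proof is omitted. Plants without zeros are handled as a separate case.

Here the analysis of the time-varying gain is the single scalar inequality \eqref{eq:key}. The convolution is used only to bound the response of a stable time-invariant system to a bounded input, and there is no case distinction. Lemma~\ref{lem:box} derives everything needed about H-matrices from the definition. This includes the sign of the diagonal of a Hurwitz H-matrix, a classical consequence of Gershgorin's theorem that is also needed in \cite{sun}.

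The closest precedent for Step~2 is \cite[Theorem~2]{srlr}, which applies row dominance to $\dot x=(A-K(t)B)x$ with square $B$. That paper treats $\dot x=(A-BK(t))x$ separately, by column dominance, and \cite{sun} follows the column route. Our simplification starts from the identity $G^{-1}(GK(t))G=K(t)G$. It turns the column form into the row form by a constant change of variable, after which one face of a box can be examined at a time.

\subsection{Lyapunov function approaches}
One could also shorten the argument of \cite{sun} with a composite norm in the manner of Str\"om \cite{strom}, adding a weighted $1$-norm of $y$ to a Lyapunov norm for the zero dynamics. That route still needs the content of Lemma~\ref{lem:box} and the stability of the zero dynamics. It must also construct the second norm and estimate the derivative of a nonsmooth function along solutions. The box argument avoids both tasks.

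A common quadratic Lyapunov function, the usual tool for one scalar gain, cannot prove Theorem~\ref{thm:main}. The plant
\begin{align*}
A=0,\qquad B=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad C=I_2
\end{align*}
satisfies its hypotheses. Suppose that a symmetric $Q\succ0$ satisfies $QBK+KB^TQ\preceq0$ for all diagonal $K$ with entries above a threshold. Dividing by $k_j$ and letting $k_j\to\infty$ gives $QBe_je_j^T+e_je_j^TB^TQ\preceq0$. This matrix has a zero diagonal entry, so its off-diagonal entries vanish. The cases $j=1$ and $j=2$ give $q_{12}=0$ and $q_{11}=q_{12}$, contradicting $Q\succ0$.

\subsection{Origin of the ingredients}
The individual tools are classical. The projection $P$ and its relation to the zeros appear in the geometric theory of zeros \cite{kouvaritakis} and in sliding mode control \cite{utkin}. The positivity of $M^{-1}\mathbf 1$ is a basic property of M-matrices \cite{berman}. Checking invariance on the boundary of a set goes back to Nagumo \cite{nagumo}, and invariant boxes for linear systems are studied in \cite{pastravanu}. Excluding boundary contact by a high gain is the standard argument of funnel control \cite{funnel}, and exponential weighting is standard in input-output stability \cite{desoer}. The contribution of this paper is to combine them in the variable $(CB)^{-1}y$ into a direct proof of Sun's theorem.

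\section{Conclusion}\label{sec:conclusion}
We have reproved that a minimum-phase plant with $CB$ a Hurwitz H-matrix is exponentially stabilized by all sufficiently large time-varying diagonal gains. The proof rests on two bounds that sustain each other: the box bounds the state, and the bounded state cannot push $(CB)^{-1}y$ through a face of the box. The same argument gives explicit thresholds for every decay rate below the stability margin of the zeros.

\end{document}
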